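# A Short Proof of the Kernel Stability Bounds for Kernel-Based Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Liao, Zhang, Ren, and Wang showed that kernel stability (KS) controls the uniform stability and the generalization error of kernel ridge regression (KRR) and least squares SVM (LSSVM). Their argument combines a matrix perturbation analysis with a bound that rests on McDiarmid's inequality. We give a proof that needs neither. One convexity inequality yields both the boundedness and the stability of the solution. One exchange of two sample points, made inside an exponential moment, then yields the tail bound. The only probabilistic inequality used is Markov's. The resulting bounds imply the original ones for KRR and LSSVM, explicit constants included, and the same proof covers SVM.**

***Index Terms*—Exchangeable pairs, generalization error, kernel methods, kernel stability, uniform stability.**

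## I. Introduction

Selecting a kernel requires an estimate of the generalization error. For this purpose, Liu *et al.* [1], extending [2], studied the KS parameter $\beta$, which measures how much a kernel matrix changes when one example is removed. Their main theorem [1, Th. 3] states that, for KRR and LSSVM, with probability at least $1-\delta$,

$$R(f_S)\le R_{\rm emp}(f_S)+\mathcal O\left(\frac{\beta}{n}+\beta\sqrt{\frac{\ln(1/\delta)}{n}}\right). \tag{1}$$

It rests on their result that these algorithms have uniform stability $\mathcal O(\beta/n)$ [1, Th. 1].

The shortest route to (1) that we know of in the literature is that of Bousquet and Elisseeff [3]. It establishes stability by convexity, bounds the mean of the generalization gap by exchanging two sample points, and controls the deviation from the mean by McDiarmid's inequality [4]. We show that the last stage is unnecessary. If the exchange is made under an exponential weight, it bounds the whole upper tail.

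This paper contains:

1. a self-contained proof of [1, Th. 1 and 3], with no matrix inversion, martingale, or Hoeffding lemma;
2. bounds free of $\beta$ that imply the explicit bounds behind those theorems;
3. the SVM and cross-validation (CV) theorems of [1], as by-products.

### A. Related Work

*1) Stability:* The $\mathcal O(1/n)$ stability of regularized kernel methods is classical [3], [5], and Lemma 2 below is the standard strong convexity argument [3], [6]. Treating the solution as a function of the data distribution follows Christmann and Steinwart [7]. We claim no new method for this part. Our only economy is to obtain boundedness, deletion, and replacement from one inequality.

*2) Tail Bounds:* The closest work on the probabilistic part is by Feldman and Vondrák [8] and Chatterjee [9]. Up to constants, inequality (3) below is the bound of [8]. It is proved there using many independent samples, the exponential mechanism of differential privacy, and an exchange of one point. Other derivations are reported in [10], including one by Weinberger and Rakhlin that bounds the moment generating function through a second moment estimate. The idea of extracting a differential inequality for the moment generating function from an exchangeable pair is Chatterjee's [9]. We apply it directly to the uncentered generalization gap, a shortcut we have not seen in print. Sharper bounds for general stable algorithms are known [10]–[12], but their proofs are much longer.

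*3) Outlines:* Section II fixes the notation. Sections III, IV, and V treat uniform stability, generalization, and the variance of CV. Section VI compares the proofs, and Section VII concludes. The theorems are proved in the Appendix.

## II. Preliminaries and Notations

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be an i.i.d. sample of points $z=(\mathbf x,y)\in\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ and $|y|\le M$ with $M>0$. For classification, $y=\pm1$ and $M=1$. Let $K$ be a continuous positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_K$. For $\lambda>0$, put

$$\kappa=\sup_{\mathbf x}K(\mathbf x,\mathbf x)\in(0,\infty),\qquad r=\kappa/\lambda .$$

The reproducing property gives $\|f\|_\infty^2\le\kappa\|f\|_K^2$. In [1], $\kappa$ may be any upper bound on $K(\mathbf x,\mathbf x)$. The explicit bounds there increase with $\kappa$, so our choice is the most demanding one.

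Write $\ell(f,z)$ for $\ell(f(\mathbf x),y)$, and define

$$f_S=\arg\min_{f\in\mathcal H_K}\Big\{\frac1{|S|}\sum_{z\in S}\ell(f,z)+\lambda\|f\|_K^2\Big\},$$

$$R(f_S)=\mathbb E_z\,\ell(f_S,z),\qquad R_{\rm emp}(f_S)=\frac1n\sum_{j=1}^n\ell(f_S,z_j).$$

The losses, and three constants attached to each, are as follows.

| Algorithm | $\ell(t,y)$ | $D$ | $L$ | $B$ |
|---|---|---|---|---|
| KRR, LSSVM | $(t-y)^2$ | $2M$ | $2M(1+r)$ | $M^2(1+r)^2$ |
| SVM | $\max(0,1-yt)$ | $1$ | $1$ | $r$ |

Both losses are convex in $t$ and have two properties that can be read off the formulas.

- **(P1)** $\ell(0,y)-\ell(t,y)\le D|t|$ for all $t$.
- **(P2)** On $|t|\le rD/2$, the loss is $L$-Lipschitz in $t$ and lies in a fixed interval of length $B$. This interval is $[0,B]$ for the square loss and $[1-r/2,1+r/2]$ for the hinge loss.

Constants in $\mathcal O(\cdot)$ depend only on $\kappa$, $M$, and $\lambda$.

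*Definition 1 (Uniform Stability [3]):* An algorithm has uniform stability $\gamma$ if deleting one point of any sample $S$ changes $\ell(f_S,z)$ by at most $\gamma$, for every $z$.

## III. Kernel Stability

### A. Definition of KS

Let $\mathbf K=[K(\mathbf x_j,\mathbf x_l)]_{j,l=1}^n$, and let $\mathbf K^i$ be $\mathbf K$ with its $i$th row and column set to zero.

*Definition 2 (KS [1]):* $K$ is a $\beta$-KS kernel if $\|\mathbf K-\mathbf K^i\|_2\le\beta$ for all $(\mathbf x_1,\dots,\mathbf x_n)\in\mathcal X^n$ and all $i$.

The hypothesis of KS enters only through the next lemma.

*Lemma 1:* If $K$ is a $\beta$-KS kernel, then $\beta\ge\kappa\sqrt n\ge\kappa$.

*Proof:* Take every $\mathbf x_j$ equal to $\mathbf x$. The $i$th column of $\mathbf K-\mathbf K^i$ then has norm $\sqrt n\,K(\mathbf x,\mathbf x)$, and no column norm exceeds the spectral norm. ■

### B. KS and Uniform Stability

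*Theorem 1:* Let $T$ be obtained from $S$ by deleting or replacing one point. For KRR, LSSVM, and SVM, and for every $z$,

$$\|f_S-f_T\|_\infty\le\frac{rL}{n},\qquad |\ell(f_S,z)-\ell(f_T,z)|\le\gamma:=\frac{rL^2}{n}. \tag{2}$$

In particular, if $K$ is a $\beta$-KS kernel, all three algorithms have uniform stability $L^2\beta/(\lambda n)=\mathcal O(\beta/n)$.

This contains [1, Th. 1]. It also contains [1, Th. 2], which gives $\mathcal O(\beta)$ for SVM.

## IV. Generalization Bounds With KS

*Theorem 2:* Let $\delta\in(0,1)$ and let $\gamma$ be as in (2). For KRR, LSSVM, and SVM, with probability at least $1-\delta$,

$$R(f_S)\le R_{\rm emp}(f_S)+\gamma+\sqrt{2B\Big(2\gamma+\frac Bn\Big)\ln\frac1\delta}. \tag{3}$$

In particular, if $K$ is a $\beta$-KS kernel, then (1) holds for all three algorithms.

For KRR and LSSVM, this is the main theorem of [1]. For SVM, the last two terms of (3) equal $r/n+r\sqrt{6\ln(1/\delta)/n}$. Since $\ln(1/\delta)\le1/\delta$ and $r\le\kappa^{3/4}\beta^{1/4}/\lambda$, they are $\mathcal O(\sqrt{\beta^{1/2}/\delta})$, which is [1, Th. 4].

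*Remark 1:* Nothing is lost in the $\mathcal O$-notation. Appendix D shows that, for KRR and LSSVM, (2) and (3) imply the explicit stability and generalization bounds of [1] for every $n\ge2$, $\lambda$, and $\delta$.

*Remark 2:* By Lemma 1, $\beta/\sqrt n\ge\kappa$, so the error term in (1) does not vanish as $n$ grows. Our proof does not exploit this weakness. The error term in (3) is of order $n^{-1/2}$, and deducing (1) from it needs only $\beta\ge\kappa$.

## V. Variance Bounds of CV With KS

Split $S$, independently of the data, into $k\ge2$ folds $S_1,\dots,S_k$ of equal size. Put $m=(k-1)n/k$ and

$$\mathrm{CV}(S)=\frac1n\sum_{i=1}^k\sum_{z\in S_i}\ell(f_{S\setminus S_i},z).$$

*Theorem 3:* For KRR, LSSVM, and SVM,

$$\operatorname{var}\mathrm{CV}(S)\le\frac{(B+rL^2)^2}{2n}.$$

If $K$ is a $\beta$-KS kernel, this is $\mathcal O(\beta^2/m^2)$, and for SVM it is also $\mathcal O(\beta)$.

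These are the statements of [1, Th. 5 and 6]. Theorem 3 is a routine application of the Efron–Stein inequality, and the main proof does not depend on it.

*Remark 3:* We do not recover the explicit variance bound at the end of [1, Appendix E], because it fails in general. That bound tends to $0$ as $\lambda\to\infty$. In the same limit the KRR solution tends uniformly to $0$, so the variance of CV tends to $\operatorname{var}(y^2)/n$, which can be positive.

## VI. Discussion

### A. Stability

The proof in [1] writes both solutions in closed form, inverts a block matrix, applies a resolvent identity, and bounds eigenvalues. It bounds the solutions by a further calculation and imports a separate perturbation theorem for SVM. Lemma 2 replaces all of these steps. Its weights also absorb the change of normalization from $1/n$ to $1/(n-1)$.

### B. Generalization

The proofs in [1] and [3] need an exchange of points, a bound on the change of the gap, and McDiarmid's inequality. The last of these requires a martingale decomposition, Hoeffding's lemma, and an iteration over the $n$ coordinates. The Rademacher approach [13] needs McDiarmid's inequality as well, together with symmetrization and contraction.

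Our proof keeps only the exchange and the bound on the change of the gap. The remaining machinery is replaced by $e^{-x}\ge1-x$ and one integration. Only one coordinate of the sample is resampled, and the mean of the gap needs no separate estimate.

## VII. Conclusion

The stability and generalization theorems of [1] follow from one convexity inequality and one exchange of sample points. The bounds obtained involve the kernel only through $\kappa$. They do not address the empirical merits of the selection criteria in [1], which use a data-dependent estimate of $\beta$.

## Appendix A: Proof of Theorem 1

Fix points $z_1,\dots,z_N$. For weights $p\in[0,\infty)^N$, let $f_p$ minimize

$$F_p(f)=\sum_jp_j\,\ell(f,z_j)+\lambda\|f\|_K^2 .$$

The minimizer exists and is unique because $F_p$ is continuous and strongly convex.

*Lemma 2:* For all weights $p$ and $q$,

$$2\|f_p-f_q\|_\infty^2\le r\sum_j(p_j-q_j)\big[\ell(f_q,z_j)-\ell(f_p,z_j)\big].$$

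*Proof:* For $0<s<1$, minimality and the convexity of the loss give

$$F_p(f_p)\le F_p\big((1-s)f_p+sf_q\big)\le(1-s)F_p(f_p)+sF_p(f_q)-\lambda s(1-s)\|f_p-f_q\|_K^2 .$$

Rearranging, dividing by $s$, and letting $s\to0$, we obtain

$$\lambda\|f_p-f_q\|_K^2\le F_p(f_q)-F_p(f_p).$$

Add the same inequality with $p$ and $q$ interchanged. The regularizers on the right cancel, and $\|\cdot\|_\infty^2\le\kappa\|\cdot\|_K^2$ gives the claim. ■

*Proof of Theorem 1:* First take $q=0$, so that $f_q=0$, and let $p$ be a probability vector. Lemma 2 and (P1) give $2\|f_p\|_\infty^2\le rD\|f_p\|_\infty$. Hence

$$\|f_p\|_\infty\le rD/2, \tag{4}$$

and (P2) applies to the solution on every sample.

Next, list the points of $S$, followed by the replacement point if there is one. Let $p$ and $q$ be the uniform weights on the positions belonging to $S$ and $T$. For both deletion and replacement, one position loses weight $1/n$ and the others gain $1/n$ in total, so $\sum_j|p_j-q_j|=2/n$. Lemma 2 and (P2) give

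$$2\|f_S-f_T\|_\infty^2\le\frac{2rL}{n}\|f_S-f_T\|_\infty .$$

This is the first bound in (2), and the second follows by (P2). Finally, $r\le\beta/\lambda$ by Lemma 1. ■

## Appendix B: Proof of Theorem 2

Let $G=R(f_S)-R_{\rm emp}(f_S)$. Subtracting a constant from the loss changes neither $G$ nor (2). By (4) and (P2), we may therefore assume $0\le\ell(f_S,z)\le B$ for all $S$ and $z$.

Draw a new independent point $z'$ from the same distribution. Let $S'=(z',z_2,\dots,z_n)$, let $G'$ be the gap for $S'$, and put

$$u=\ell(f_S,z'),\qquad v=\ell(f_{S'},z').$$

By (2), $u-v\le\gamma$. In passing from $S$ to $S'$, the risk and the last $n-1$ training losses each change by at most $\gamma$, and the first training loss changes by at most $B$. Thus

$$|G-G'|\le c:=2\gamma+B/n .$$

Let $\varphi(t)=\mathbb E\,e^{tG}$ for $t\ge0$. Since $G$ is bounded, $\varphi'(t)=\mathbb E[Ge^{tG}]$. The point $z'$ is independent of $S$, and $f_S$ does not depend on the order of $S$. Therefore

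$$\varphi'(t)=\mathbb E\big[u\,e^{tG}\big]-\mathbb E\big[\ell(f_S,z_1)\,e^{tG}\big]=\mathbb E\big[u\,e^{tG}-v\,e^{tG'}\big],$$

where the last step exchanges $z_1$ and $z'$ in the second expectation. Now $e^{tG'}\ge e^{-tc}e^{tG}\ge(1-tc)e^{tG}$ and $0\le v\le B$, so

$$\varphi'(t)\le\mathbb E\big[(u-v+tcv)\,e^{tG}\big]\le(\gamma+Bct)\,\varphi(t).$$

Integrating from $\varphi(0)=1$ gives $\ln\varphi(t)\le\gamma t+Bct^2/2$. For $s>0$, Markov's inequality with $t=s/(Bc)$ yields

$$\Pr(G>\gamma+s)\le e^{-ts+Bct^2/2}=e^{-s^2/(2Bc)} .$$

The choice $s=\sqrt{2Bc\ln(1/\delta)}$ proves (3).

Since $\gamma=rL^2/n$, the error term in (3) is $\mathcal O\big(1/n+\sqrt{\ln(1/\delta)/n}\big)$. Multiplying it by $\beta/\kappa\ge1$ gives (1). ■

## Appendix C: Proof of Theorem 3

The Efron–Stein inequality [14] states that, for a square-integrable function $\Phi$ of independent variables,

$$\operatorname{var}\Phi(S)\le\frac12\sum_{j=1}^n\mathbb E\big(\Phi(S)-\Phi(S^{(j)})\big)^2,$$

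where $S^{(j)}$ has $z_j$ replaced by an independent copy.

The distribution of $\mathrm{CV}(S)$ is the same for every partition, so fix one. Replace one point of $S$. Its own loss changes by at most $B$, and the other losses in its fold do not change. Each of the remaining $m$ losses changes by at most $rL^2/m$, by the replacement case of (2) at sample size $m$, whose proof also holds for $m=1$. Hence $\mathrm{CV}(S)$ changes by at most $(B+rL^2)/n$, which gives the variance bound.

By Lemma 1, $1/n\le\beta^2/(\kappa^2n^2)\le\beta^2/(\kappa^2m^2)$. For SVM, the bound is $2r^2/n\le2\kappa\beta/\lambda^2$. ■

## Appendix D: Comparison of Constants

For the square loss, set

$$C_1=\frac{\kappa M}{\lambda^2},\quad C_2=\frac{2\kappa M}{\lambda},\quad Q=2M^2(1+r^2),\quad \gamma_0=\frac{L(C_1\beta+C_2)}{n-1}.$$

In [1, Th. 8 and Appendixes A and C], the change in prediction is bounded by $\gamma_0/L$, the uniform stability by $\gamma_0$, and the generalization gap by

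$$2\gamma_0+(4n\gamma_0+Q)\,\varepsilon,\qquad \varepsilon=\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{5}$$

We have $rL=2\kappa C_1+C_2$. Lemma 1 and $2(n-1)\le n^{3/2}$ give $2\kappa/n\le\beta/(n-1)$. Hence $rL/n\le\gamma_0/L$ and $\gamma\le\gamma_0$, which recovers the first two bounds.

Moreover, $n\gamma=4rB\ge4rM^2$, so $2B=Q+4rM^2\le Q+n\gamma$. By the inequality of arithmetic and geometric means, the error term in (3) satisfies

$$\gamma+2\sqrt{B(2n\gamma+B)}\;\varepsilon\le\gamma+(2n\gamma+2B)\,\varepsilon\le\gamma+(3n\gamma+Q)\,\varepsilon,$$

which is at most (5). ■
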